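# Sharp sampling error bounds for the central trajectory of the weighted determinant maximization problem, with applications to density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood estimation in a convex family of densities is a weighted determinant maximization problem whose logdet terms are drawn at random. We study how well the central trajectory of a problem with $n$ sampled terms solves the problem with all terms. We assume that the feasible region is compact and that the matrices in the objective are positive definite in its interior. Nothing is assumed about the weights or the conditioning. Let $m$ be the number of variables on which the objective depends, and let $\vartheta$ be the barrier parameter. We show that, for $t\ge1$, the point with parameter $\nu\ge1$ has error $\mathcal O((m+\nu\vartheta+t\log(2+t/\nu))/n)$ with probability $1-e^{-t}$. This holds for scalar terms with any self-concordant barrier, and for matrix terms of any order with the logdet barrier that weights each constraint block by its order. For matrix terms and an arbitrary barrier, it holds for an average of such points when $n\ge2\vartheta$. The bound matches known lower bounds on the simplex. In particular, a deterministic polynomial-time interior-point algorithm attains the optimal high-probability Kullback–Leibler rate for mixtures of arbitrary known densities, whether or not the model is correct.

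## 1 Introduction

This paper is concerned with maximizing a linear function plus a weighted sum of logarithmic determinant (logdet) functions, when the terms of the sum are accessible only by sampling. We show that a path-following algorithm for the sampled problem, stopped at a prescribed point, solves the full problem with an accuracy that cannot be improved in the worst case.

Determinant maximization has many applications [16]. Tsuchiya and Xia [14] introduced an extended central trajectory for the weighted problem and proved that it can be followed in polynomial time. One of their motivations was the semidefinite programming approach to density estimation of Fushiki, Horiuchi and Tsuchiya [7], where the weights are the counts of a histogram. In that application the counts only stand in for unknown probabilities, and what matters is the objective value with the true weights. In this respect the end of the trajectory can be useless: it may give probability zero to an unobserved bin, and then its Kullback–Leibler (KL) error is infinite. Thus it is natural to ask where the trajectory should be stopped, and how good the resulting point is.

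On the simplex with one variable per bin, the trajectory consists of the estimators that add a constant to every count. Even this case was settled only recently. Mourtada [11] showed that with $d$ bins the best possible KL error at confidence $1-e^{-t}$ is of order $(d+t\log d)/n$, and that these estimators attain it. The proof uses their explicit form. Compton et al. [4] obtained the same rate for mixtures of $d$ arbitrary known densities, provided that the true density is such a mixture. Their estimator aggregates over a cover of size exponential in $d$, and their bounds for an incorrect model contain further logarithmic factors.

Methods derived from sequential prediction [5, 8, 9] lose a factor $\log n$ for general mixtures. Worst-case regret bounds cannot explain the behavior of the trajectory either, since following the leader with the logarithmic barrier can have regret exponential in the dimension [18]. Direct analyses of empirical minimizers require bounds on the derivatives of the loss [10], or conditions on the distribution and the sample size [13]. The method of [13] was adapted to logdet losses in [15].

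Our main purpose is to prove a bound without such conditions for the trajectory itself. We require only that the feasible region be compact and that the sampled matrices be positive definite in its interior. Theorem 1 bounds the error of a single point of the trajectory. It covers scalar terms with any barrier, and matrix terms with a suitably weighted logdet barrier. Theorem 2 covers matrix terms with any barrier, in expectation for a single point and with high probability for an average. We are not aware of an earlier polynomial-time method with the optimal high-probability rate, even for correctly specified mixtures.

The main difficulty is to control the unsampled terms that are much smaller at the computed point than at the optimum. A volume argument pays the dimension $m$ at each scale of underestimation, and so loses a logarithmic factor. We prove two covering lemmas whose cost decreases geometrically with the scale. In the first one, the key observation is that a self-concordant barrier, composed with a contraction toward a point near the boundary, has a small range but remains strongly convex in all the terms that are small at that point.

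The paper is organized as follows. In §2, we introduce the problem, the trajectory and the algorithm, state the main results, and make preliminary observations. The theorems are proved in §3, and §4 contains a remark. The covering lemmas are proved in the appendix.

## 2 The sampled weighted determinant maximization problem and the main result

### 2.1 The problem

Let $K\subset\mathbb R^p$ be a compact convex set with nonempty interior. The main example is

$$K=\{x:\ S_j(x)\succeq0\ \ (j=1,\dots,J)\},\tag{1}$$

where $S_j$ is an affine symmetric matrix function of order $N_j$, positive definite on $\operatorname{int}K$. We put $N=\sum N_j$. For a matrix $M$ of order $k$, let $\tau M=k^{-1}\operatorname{Tr}M$. Scalar functions act on symmetric matrices through the eigenvalues, so that $\tau\log M=k^{-1}\log\det M$. The letter $C$ denotes absolute constants, which may change from line to line.

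Let $\xi$ be a random index, and let $F_\xi(x)$ be an affine symmetric matrix function of order $k_\xi$, measurable in $\xi$. Throughout the paper we assume that

$$F_\xi(x)\succ0\qquad\text{for all }\xi\text{ and all }x\in\operatorname{int}K.\tag{2}$$

Fix $x^0\in\operatorname{int}K$ and consider

$$\max_{x\in K}\ \Phi(x),\qquad \Phi(x)=b^Tx+\mathbb E\left[\tau\log F_\xi(x)-\tau\log F_\xi(x^0)\right].\tag{3}$$

By (2), there is a number $c$, independent of $\xi$, with $F_\xi(x)\preceq cF_\xi(x^0)$ on $K$. Hence $\Phi$ is concave and upper semicontinuous, and it has a maximizer $x^*$. Since $\Phi(x^*)$ is finite, we may discard a null set and assume $F_\xi(x^*)\succ0$. The *error* of $x$ is

$$\mathcal E(x)=\Phi(x^*)-\Phi(x).$$

Let $m\ge1$ be such that $b^Tx$ and all $F_\xi(x)$ depend only on $\Pi x$, for a linear map $\Pi$ onto $\mathbb R^m$. One can always take $m=p$.

Problem (3) contains the weighted determinant maximization problem

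$$\max_{x\in K}\ \hat b^Tx+\sum_i\hat c_i\log\det F_i(x),\qquad \hat c_i>0.\tag{4}$$

Indeed, divide by $W=\sum\hat c_ik_i$ and let $\xi=i$ with probability $\hat c_ik_i/W$.

It also contains density estimation in a family $f_x$ that is affine in $x$. There $\xi$ is an observation from a density $f$, $b=0$ and $F_\xi(x)=f_x(\xi)$. Whenever the minimum is finite, we have $\mathcal E(x)=\mathrm{KL}(f\|f_x)-\min_{y\in K}\mathrm{KL}(f\|f_y)$.

### 2.2 The central trajectory and its neighborhood

Let $\phi$ be a $\vartheta$-self-concordant barrier for $K$, so that $\vartheta\ge1$. For (1) we consider

$$\phi_1=-\sum_j\log\det S_j\quad(\vartheta=N),\qquad \phi_2=-\sum_jN_j\log\det S_j\quad\Big(\vartheta=\sum_jN_j^2\Big).$$

These coincide for polytopes. For $\{X\succeq0:\operatorname{Tr}X=1\}$, the parameter of $\phi_2$ is of the order of the dimension.

Write $\|u\|_y^2=u^T\nabla^2\phi(y)u$. We use two standard facts [12]. The ellipsoid $\{y+u:\|u\|_y\le1\}$ lies in $K$, and

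$$\nabla\phi(y)^T(x-y)\le\vartheta\qquad(y\in\operatorname{int}K,\ x\in K).\tag{5}$$

Let $\ell\not\equiv0$ be affine and nonnegative on $K$. The first fact shows that $\phi+\log\ell$ is convex. Put $\psi(v)=v-1-\log v$. For interior points $x,y$ and $v=\ell(x)/\ell(y)$, we obtain

$$\phi(x)-\phi(y)-\nabla\phi(y)^T(x-y)\ge\psi(v),\tag{6}$$

$$(\nabla\phi(x)-\nabla\phi(y))^T(x-y)\ge v+1/v-2.\tag{7}$$

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and put

$$L_n(x)=nb^Tx+\sum_{i=1}^n\tau\log F_{\xi_i}(x).$$

The *central trajectory* consists of the maximizers $x_n(\nu)$ of $L_n-\nu\phi$ for $\nu>0$. The *neighborhood* $\mathcal N_n(\nu)$ is the set of points at which $L_n-\nu\phi$ is within $\nu$ of its maximum.

For scalar terms, the weights in $L_n$ are positive integer counts. With $\phi=\phi_1$ and $\nu\le1$, the point $x_n(\nu)$ therefore lies on the extended central trajectory of [14]. In particular, our results apply to the point $\nu=1$ of that trajectory.

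**Proposition 1** *If $x\in\mathcal N_n(\nu)$, then $F_\xi(x)\succeq F_\xi(x_n(\nu))/7$ for all $\xi$, and $L_n(x)\ge\max_KL_n-5\nu\vartheta$.*

Proof: Let $y=x_n(\nu)$. Since $L_n$ is concave and $\nabla L_n(y)=\nu\nabla\phi(y)$, the left side of (6) is at most 1. Hence $1/7\le\ell(x)/\ell(y)\le4$ for every $\ell$ as above. Taking $\ell=u^TF_\xi u$ gives the first claim.

Taking $\ell=\vartheta-\nabla\phi(y)^T(\cdot-y)$ gives $\phi(x)-\phi(y)\ge\nabla\phi(y)^T(x-y)\ge-3\vartheta$. Thus $L_n(x)\ge L_n(y)-3\nu\vartheta-\nu$. Finally, $L_n(y)\ge\max_K L_n-\nu\vartheta$ by (5). ■

### 2.3 The path-following algorithm

Suppose that $\nabla\phi(x^0)$ has dual local norm at most $1/18$, and let $\beta\ge\max_{x,y\in K}b^T(x-y)$. In the density models below, the analytic center is explicit and $\beta=0$. Put $G_\mu=\phi-L_n/\mu$.

1. Set $x:=x^0$ and $\mu:=\max\{\nu,18n(1+\beta)\}$.
2. If $\mu=\nu$, output $x$ and stop.
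3. Set $\mu:=\max\{\nu,\ \mu/(1+1/(8\sqrt\vartheta))\}$, take one Newton step for $G_\mu$, and return to Step 2.

The analysis is the compatibility argument of Nesterov and Nemirovskii [12].

**Proposition 2** *The algorithm finds a point of $\mathcal N_n(\nu)$ in $\mathcal O(\sqrt\vartheta\log(2+n(1+\beta)/\nu))$ iterations.*

Proof: For a direction $u$, let $U=F_\xi(x)^{-1/2}(F_\xi(x+u)-F_\xi(x))F_\xi(x)^{-1/2}$. By (2), its operator norm is at most $\|u\|_x$. The first three derivatives of $-\tau\log F_\xi$ along $u$ are $-\tau U$, $\tau U^2$ and $-2\tau U^3$. Hence $|D^3G_\mu[u,u,u]|\le2\|u\|_xD^2G_\mu[u,u]$, and $G_\mu$ is self-concordant. The bound on $U$ also shows that the initial Newton decrement is at most $1/9$.

If $\mu'=\mu/(1+\alpha)$ with $0\le\alpha\le1/(8\sqrt\vartheta)$, then

$$\nabla G_{\mu'}=(1+\alpha)\nabla G_\mu-\alpha\nabla\phi,\qquad\nabla^2G_{\mu'}\succeq\nabla^2G_\mu\succeq\nabla^2\phi.$$

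So the decrement increases to at most $1/4$. A Newton step takes a decrement $\lambda<1$ to at most $\lambda^2/(1-\lambda)^2$, which restores the bound $1/9$. At termination, $G_\nu(x)-\min G_\nu\le-\lambda-\log(1-\lambda)<1$. ■

We can now state the main results.

**Theorem 1** *Assume (2) and one of the following conditions.*

*(a) $k_\xi=1$ for all $\xi$, and $\phi$ is any $\vartheta$-self-concordant barrier for $K$.*

*(b) The orders $k_\xi$ are arbitrary, $K$ is given by (1), and $\phi=\phi_2$.*

*Let $n,\nu,t\ge1$. With probability at least $1-e^{-t}$, every $x\in\mathcal N_n(\nu)$ satisfies*

$$\mathcal E(x)\le C\,\frac{m+\nu\vartheta+t\log(2+t/\nu)}{n}.\tag{8}$$

**Theorem 2** *Assume (2), and let the orders $k_\xi$ and the barrier $\phi$ be arbitrary. Let $\nu,t\ge1$ and $n\ge2\vartheta$, and let $\tilde x_j\in\mathcal N_j(\nu)$ be measurable choices. Then*

$$\mathbb E\,\mathcal E(\tilde x_n)\le C(m+\nu\vartheta)/n.$$

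*Moreover, the average of $\tilde x_j$ over $n/2\le j<n$ satisfies (8) with probability at least $1-e^{-t}$.*

These bounds are sharp in the worst case. Take the simplex with $d$ vertices, $b=0$ and $F_i(x)=x_i$, so that $m=d-1$ and $\vartheta=d$. For $n\ge d\ge5000$ and $1<t<n$, every estimator has, for some distribution of $\xi$, error at least $(d+t\log d)/(5000n)$ with probability at least $e^{-t}$ [11, Theorem 4]. This matches (8) with $\nu=\max\{1,t/d\}$.

The choice $\nu=1$ does not depend on $t$ and gives a term $t\log t/n$. For $C<t<n$, this term is unavoidable for estimators whose expected error is always $\mathcal O(d/n)$ [11, Theorem 2].

**Corollary 1** *For $t\ge1$, each of the following holds with probability at least $1-e^{-t}$.*

1. *Under (1) and (2), and for $0<\varepsilon\le1$, a feasible point of (4) within $\varepsilon W$ of the optimal value can be computed from $\mathcal O((m+N+t\log2N)/\varepsilon)$ sampled terms.*
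2. *For mixtures of $d\ge2$ known densities, and observations from any distribution concentrated where their sum is positive, $\mathcal O(\sqrt d\log2n)$ Newton steps give a mixture with $\mathcal E\le C(d+t\log d)/n$.*
3. *Let $f$ be a density on the $s$-dimensional torus such that $\sqrt f$ is Hölder of order $\alpha>0$. It may vanish. For the sum-of-squares model of degree $D=\lceil n^{1/(2\alpha+s)}\rceil$ described below, the algorithm with $\phi_1$ and $\nu=1$ gives*
$$\mathrm{KL}(f\|f_x)=\mathcal O\big(n^{-2\alpha/(2\alpha+s)}+t\log(2+t)/n\big).$$
*The constant depends only on $\alpha$, $s$ and the Hölder norm.*

Proof: For the first claim, use Theorem 2 with $\phi_1$ and $\nu=\max\{1,t/N\}$. For the second, use Theorem 1(a) and Proposition 2 with $\nu=\max\{1,t/d\}$.

For the third, give the torus total measure one. Let $v(z)$ list an orthonormal basis of the real trigonometric polynomials of degree at most $D$ in each variable. The model is $v(z)^TXv(z)$ with $X\succeq0$ and $\operatorname{Tr}X=1$. Here $N=(2D+1)^s$ and $m\le(4D+1)^s$, although $p$ is of order $N^2$.

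Jackson's theorem gives such a polynomial $q$ with $\|q-\sqrt f\|_\infty\le\epsilon=\mathcal O(D^{-\alpha})$. The function $g=q^2+\epsilon^2$ belongs to the model after normalization, and it satisfies $g\ge f/2$ and $|\sqrt g-\sqrt f|\le2\epsilon$. Using $\psi(r)\le5(\sqrt r-1)^2$ for $r\ge1/4$, we get

$$\mathrm{KL}\Big(f\,\Big\|\,g\big/\!\int g\Big)\le\int\big(f\log(f/g)+g-f\big)\le20\epsilon^2.$$

Now apply Theorem 1(a). ■

### 2.4 Preliminary observations

We may assume $p=m$. In case (b), compactness of $K$ gives $p\le\vartheta$, so replacing $m$ by $p$ changes only the constant in (8). In the other cases, replace $K$ by $\Pi K$ and $\phi$ by its minimum over the fibers of $\Pi$. This is again a $\vartheta$-self-concordant barrier [12, Proposition 5.1.5], and $\Pi$ maps the old neighborhoods into the new ones.

Define

$$R_\xi(x)=F_\xi(x^*)^{-1/2}F_\xi(x)F_\xi(x^*)^{-1/2},\qquad\lambda_\xi(x)=b^T(x-x^*)+\tau\log R_\xi(x).$$

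Differentiate $\Phi$ at $x^*$ toward $x\in K$, using monotone convergence. Optimality of $x^*$ gives

$$\gamma(x):=-b^T(x-x^*)-\mathbb E\,\tau(R_\xi(x)-I)\ge0.$$

The function $\gamma$ is affine, and $\mathcal E=\gamma+\mathbb E\,\tau\psi(R_\xi)$. We compare $\mathcal E$ with an analogue of the squared Hellinger distance,

$$h(x)=\tfrac12\gamma(x)+\tfrac12\mathbb E\,\tau\big(R_\xi(x)^{1/2}-I\big)^2=1-\tfrac12b^T(x-x^*)-\mathbb E\,\tau R_\xi(x)^{1/2}.$$

It is continuous, convex and nonnegative on $K$, and $h(x^*)=0$. Write $\log_+=\max\{\log,0\}$.

**Proposition 3** *For $x,w\in K$ and $0<\eta\le1/4$, the following hold.*

1. $\mathbb E\,e^{\lambda_\xi(x)/2}\le e^{-h(x)}$ *and* $\mathbb E\,e^{-\lambda_\xi((x+x^*)/2)}\le e^{2h(x)}$.
2. $h(x)\le72\,[\,h((x+w)/2)+h(w)\,]$.
3. $\mathcal E(x)\le8\log(1/\eta)\,h(x)+\mathbb E\,\tau\log_+(\eta R_\xi(x)^{-1})$.

Proof: For the first claim, use $e^{\tau\log M}\le\tau M$ and $v\le e^{v-1}$, together with

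$$\frac2{1+r}-1=\frac{1-r}2+\frac{(1-r)^2}{2(1+r)}\le\frac{1-r}2+(\sqrt r-1)^2.$$

For the second, let $\omega(u)=\sqrt{1+u^2}-1$. This function is even and convex, $\omega(3u)\le9\omega(u)$, and

$$\tfrac13(\sqrt r-1)^2\le\omega(r-1)\le4(\sqrt r-1)^2\qquad(r\ge0).$$

Convexity of $\tau\omega$ gives $\tau\omega(2U-U')\le6\tau\omega(U)+3\tau\omega(U')$. Apply this with $U=R_\xi((x+w)/2)-I$ and $U'=R_\xi(w)-I$, and note that $\gamma(x)\le2\gamma((x+w)/2)$.

For the third, if $r\ge1/4$ then $\psi(r)=(\sqrt r-1)^2+2\psi(\sqrt r)\le5(\sqrt r-1)^2$. If $r<1/4$, then $\psi(r)\le\log(1/r)$ and $4(\sqrt r-1)^2\ge1$. In both cases, $\psi(r)\le4\log(1/\eta)(\sqrt r-1)^2+\log_+(\eta/r)$. ■

We shall use the following Chernoff bounds. Let $Y_i\in[0,c]$ be adapted, with conditional means $\mu_i$. Each of

$$\sum Y_i\le2\sum\mu_i+cu,\qquad\sum\mu_i\le2\sum Y_i+2cu\tag{9}$$

holds with probability at least $1-e^{-u}$. They follow by bounding the conditional mean of $e^{\pm Y_i/c}$ by $\exp((e^{\pm1}-1)\mu_i/c)$.

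Now fix $n,\nu,t\ge1$, and write $x_j=x_j(\nu)$. Put

$$A=2304\,(m+\nu\vartheta+t),\qquad Q(a)=\{x\in K:nh(x)\le a\},\qquad Q=Q(A),$$

$$\mathcal D=\{y\in Q\cap\operatorname{int}K:\ \nabla\phi(y)^T(y-x)\le16A/\nu\ \text{ for all }x\in Q\}.$$

These sets do not depend on the sample. Denote volume by $|\cdot|$. By convexity of $h$, each $Q(a)$ with $a>0$ is a convex body, and $|Q(la)|\le l^m|Q(a)|$ for $l\ge1$.

**Proposition 4** *The set $\mathcal D$ is compact. For $x,y\in\mathcal D$, we have $\phi(y)-\phi(x)\le16A$ and $R_\xi(y)\succeq\frac{\nu}{32A}I$.*

Proof: The first inequality follows from convexity of $\phi$. It shows that $\mathcal D$ is a closed subset of a sublevel set of $\phi$, and hence compact.

Let $w=(y+x^*)/2$. By (5),

$$(\nabla\phi(w)-\nabla\phi(y))^T(w-y)=\nabla\phi(w)^T(x^*-w)+\tfrac12\nabla\phi(y)^T(y-x^*)\le\vartheta+8A/\nu.$$

For $\ell=u^TF_\xi u$, (7) now gives

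$$\ell(x^*)\le2\ell(w)\le(4+2\vartheta+16A/\nu)\ell(y)\le(32A/\nu)\ell(y).\qquad■$$

For scalar terms, let $w$ be uniform on $Q$, and put $U=R_\xi(w)-1$ and $\sigma_\xi^2=\mathbb E_wU^2$. Borell's lemma [3] gives $\mathbb E_wU^4\le C(\mathbb E_wU^2)^2$ for every affine function $U$ on a convex body. The Markov and Paley–Zygmund inequalities therefore give

$$\mathbb P_w(|U|>u)\le C\sigma_\xi^4/u^4\tag{10}$$

and

$$\min\{\sigma_\xi^2,1\}\le C\,\mathbb E_w\min\{U^2,1\}\le C\,\mathbb E_w\big(R_\xi(w)^{1/2}-1\big)^2.$$

Thus $n\,\mathbb E\min\{\sigma_\xi^2,1\}\le CA$. By (9), there is an absolute constant $C_0$ such that, with probability at least $1-e^{-A}$,

$$\sum_{i=1}^{2n}\min\{\sigma_{\xi_i}^2,1\}\le C_0A.\tag{11}$$

We finish with the two covering lemmas. Their essential feature is the factor $\delta$ in the exponents.

**Lemma 1** *In case (a), let $0<\delta\le1/4$, let $\xi_1,\dots,\xi_{2n}$ satisfy (11), and write $r_i=R_{\xi_i}$. There is a family of at most $2e^{C\delta A}$ subsets of $\{1,\dots,2n\}$ with the following property. For each $x\in\mathcal D$, some member of the family omits at most $C\delta A$ indices with $r_i(x)\le\delta^{13}$, and contains at most $C\delta A$ indices with $r_i(x)>\delta$.*

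**Lemma 2** *In case (b), let $0<\delta\le1/4$. There is a set of at most $e^{C\delta A}$ points of $\mathcal D$ such that each $x\in\mathcal D$ has a point $x'$ in this set with*

$$\delta^6R_\xi(x)\preceq R_\xi(x')\preceq\delta^{-6}R_\xi(x)\qquad\text{for all }\xi.$$

Both proofs are given in the appendix.

## 3 Proof of the main theorems

We first locate the trajectory. Comparing a convex set with its homothetic copies, as we do here, is familiar from universal portfolios [2] and from the local entropy bound of [4].

**Lemma 3** *With probability at least $1-3e^{-t}$, for all $j$ with $n/2\le j\le n$, we have $\mathcal N_j(\nu)\subset Q$, $x_j\in\mathcal D$ and*

$$\sum_{i=1}^j\tau\psi\big(R_{\xi_i}(x_j)^{-1}\big)\le A.\tag{12}$$

Proof: Let $\Lambda_j=\sum_{i\le j}\lambda_{\xi_i}=L_j-L_j(x^*)$, let $a=4(m+t)$, and write $w'=(w+x^*)/2$. By Proposition 3, the processes

$$M_j=\frac1{|Q(a)|}\int_Ke^{\Lambda_j(x)/2+(j-n/4)h(x)}dx,$$

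$$M_j^c=\frac1{|Q(c)|}\int_{Q(c)}e^{-\Lambda_j(w')-2jh(w)}dw\qquad(c=a,A)$$

are nonnegative supermartingales. We have $M_0^c=1$ and $M_0\le\sum_{l\ge1}l^me^{-(l-1)a/4}\le2$. By the maximal inequality, with probability at least $1-3e^{-t}$ we have $M_j\le2e^t$ and $M_j^c\le e^t$ for all $j$. We work on this event and fix $j\in[n/2,n]$.

Markov's inequality applied to $M^c_j$ gives

$$|\{w\in Q(c):\Lambda_j(w')<-3c\}|\le e^{t-c}|Q(c)|\le2^{-m-1}|Q(c)|.\tag{13}$$

Let $x\in\operatorname{int}K$, and consider the points $z=(x+w')/2$ with $w\in Q(a)$ and $\Lambda_j(w')\ge-3a$. They fill a volume of at least $4^{-m}|Q(a)|/2$. Concavity and Proposition 3 give

$$\Lambda_j(z)\ge\Lambda_j(x)/2-3a/2,\qquad nh(z)\ge nh(x)/72-a/2.$$

Restricting the integral $M_j$ to these points, we get

$$2e^t\ge\tfrac12\,4^{-m}\exp\big(\Lambda_j(x)/4+nh(x)/288-7a/8\big).$$

Therefore

$$\Lambda_j(x)+nh(x)/72\le32(m+t).\tag{14}$$

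On $\mathcal N_j(\nu)$ we have $\Lambda_j\ge-5\nu\vartheta$ by Proposition 1. Hence $\mathcal N_j(\nu)\subset Q$.

Next, the affine function $g(x)=\nu\vartheta-\nu\nabla\phi(x_j)^T(x-x_j)$ is nonnegative on $K$ by (5). Since $\nabla\Lambda_j(x_j)=\nu\nabla\phi(x_j)$, we have

$$g(x)+\sum_{i\le j}\tau\psi\big(F_{\xi_i}(x_j)^{-1/2}F_{\xi_i}(x)F_{\xi_i}(x_j)^{-1/2}\big)=\nu\vartheta+\Lambda_j(x_j)-\Lambda_j(x).$$

By (14), the right side is at most $A-\Lambda_j(x)$. Taking $x=x^*$ proves (12).

Finally, let $x\in Q$. The set $(x+Q)/2\subset Q$ has volume $2^{-m}|Q|$. By (13), it contains a point $w$ with $\Lambda_j(w')\ge-3A$, and then $g(w')\le4A$. The point $w'$ is a convex combination of points of $K$ in which $x$ has coefficient $1/4$. Thus $g(x)\le16A$, which gives $x_j\in\mathcal D$. ■

Let $q_\delta(x,\xi)$ be the fraction of the eigenvalues of $R_\xi(x)$ that are at most $\delta$. Since $\psi(v)\ge v/3$ for $v\ge4$, inequality (12) with $j=n$ implies

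$$\sum_{i=1}^nq_\delta(x_n,\xi_i)\le3\delta A\qquad(\delta\le1/4).\tag{15}$$

Below, $\mathbb E_\xi$ integrates over a fresh index with the sample held fixed.

**Lemma 4** *Assume (a) or (b), and let $0<\delta\le1/4$ and $u\ge1$. There is an absolute constant $C_1$ such that the event*

$$x_n\in\mathcal D,\qquad (15)\text{ holds for }\delta,\qquad n\,\mathbb E_\xi q_{\delta^{13}}(x_n,\xi)>s:=C_1(\delta A+u)$$

*has probability at most $2e^{-A}+4e^{-u}$.*

Proof: Consider case (b). By (9) and a union bound, with probability at least $1-e^{-u}$, all points $x'$ of Lemma 2 satisfy

$$n\,\mathbb E_\xi q_{\delta^7}(x',\xi)\le2\sum_{i\le n}q_{\delta^7}(x',\xi_i)+C(\delta A+u).$$

For the point $x'$ associated with $x_n$, we have $q_{\delta^{13}}(x_n,\cdot)\le q_{\delta^7}(x',\cdot)\le q_\delta(x_n,\cdot)$. The claim follows from (15).

In case (a) we use the double sample argument of [17]. Suppose that the event occurs, and take $C_1\ge8$. By Chebyshev's inequality, with conditional probability at least $1/2$ there are at least $s/2$ indices $i\in(n,2n]$ with $R_{\xi_i}(x_n)\le\delta^{13}$.

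Generate the double sample by drawing $n$ pairs and then deciding, with independent fair coins, which member of each pair goes to the first half. Condition on the pairs and suppose that (11) holds. The family of Lemma 1 can be chosen before the coins are tossed.

If both events above occur, some member of the family has $n_1\le C\delta A$ elements in the first half and $n_2\ge s/2-C\delta A$ elements in the second. For a fixed member,

$$\mathbb E\big[2^{-n_1}(3/2)^{n_2}\big]\le1,$$

because each pair contributes a factor with mean at most one. Markov's inequality and a union bound show that the probability in the lemma is at most $2(e^{-A}+2e^{C\delta A-s/5})$. It remains to take $C_1$ large. ■

**Proof of Theorem 1**

Let $\bar l=\lceil\log_2(A/\nu)\rceil$. Apply Lemma 3, and apply Lemma 4 with $\delta=2^{-l}$ and $u=t+l$ for $l=2,\dots,\bar l$. The total probability of failure is at most $5e^{-t}$.

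On the remaining event, Proposition 4 shows that all eigenvalues of $R_\xi(x_n)$ exceed $2^{-13\bar l}$. Consequently,

$$n\,\mathbb E_\xi\tau\log_+\big(2^{-26}R_\xi(x_n)^{-1}\big)\le13\sum_{l=2}^{\bar l}n\,\mathbb E_\xi q_{2^{-13l}}(x_n,\xi)\le C(A+t\bar l+\bar l^{\,2}).$$

Let $x\in\mathcal N_n(\nu)$. Then $nh(x)\le A$ by Lemma 3, and $R_\xi(x)\succeq R_\xi(x_n)/7$ by Proposition 1. Since $\bar l^{\,2}\le CA$, Proposition 3 with $\eta=2^{-26}/7$ gives

$$n\mathcal E(x)\le C\big(A+t\log(A/\nu)\big).$$

Finally,

$$t\log(A/\nu)=t\log(A/t)+t\log(t/\nu)\le A+t\log(2+t/\nu).\tag{16}$$

Replacing $t$ by $t+2$ completes the proof. ■

**Proof of Theorem 2**

We use a leave-one-out argument, as in [10], and the conversion to high probability by two martingales due to Aden-Ali et al. [1].

Let $j-1\ge\vartheta$ and $i\le j$. Let $L'$ be the objective formed from the first $j$ observations with the $i$th one omitted, and let $y$ maximize $L'-\nu\phi$. By (5),

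$$(j-1)\big(b^T(x_j-y)-1\big)\le\nabla L'(y)^T(x_j-y)\le\nu\vartheta,$$

so $b^T(x_j-y)\le1+\nu$. Concavity of $L'$ then gives

$$\nu(\nabla\phi(x_j)-\nabla\phi(y))^T(x_j-y)\le\nabla(L_j-L')(x_j)^T(x_j-y)\le b^T(x_j-y)+1\le3\nu.$$

By (7), $R_\xi(y)\succeq R_\xi(x_j)/5$ for all $\xi$.

Put $g(x,\xi)=\tau\log_+(R_\xi(x)^{-1}/20)$. Since $\log_+(v/4)\le\psi(v)$, we have shown that $g(y,\xi_i)\le\tau\psi(R_{\xi_i}(x_j)^{-1})$. Let $\mathcal G_j$ be generated by the unordered sample $\xi_1,\dots,\xi_j$ and by $\xi_{j+1},\xi_{j+2},\dots$. Exchangeability gives

$$\mathbb E\big[g(x_{j-1},\xi_j)\mid\mathcal G_j\big]\le\frac1j\sum_{i\le j}\tau\psi\big(R_{\xi_i}(x_j)^{-1}\big).\tag{17}$$

Propositions 1 and 3, with $\eta=1/140$, give for every $j$

$$\mathcal E(\tilde x_j)\le Ch(\tilde x_j)+\mathbb E_\xi g(x_j,\xi).\tag{18}$$

For the bound in expectation, use (18) with $j=n$ and (17) with $j=n+1$. Integrating the tail bounds of Lemma 3, for sample sizes $n$ and $n+1$, bounds both resulting terms by $C(m+\nu\vartheta)/n$.

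For the average, let $c=\log(32A/\nu)$ and

$$Y_j=\min\{c,\ g(x_{j-1},\xi_j)\}\qquad(n/2+1\le j\le n).$$

Let $Z_j=Y_j$ if (12) holds for $j$, and $Z_j=0$ otherwise. The event (12) belongs to $\mathcal G_j$, the variable $Z_j$ is $\mathcal G_{j-1}$-measurable, and (17) gives $\mathbb E[Z_j\mid\mathcal G_j]\le A/j$.

Apply the first inequality of (9) to $Z_j$ in decreasing order of $j$. Apply the second to $Y_j$ in increasing order, with the natural filtration. With probability at least $1-2e^{-t}$,

$$\sum_jZ_j\le2A+ct,\qquad\sum_j\mathbb E_\xi\min\{c,g(x_{j-1},\xi)\}\le2\sum_jY_j+2ct.$$

On the event of Lemma 3 we have $Z_j=Y_j$, and the truncation at $c$ is inactive by Proposition 4. Now (18) and convexity of $\mathcal E$ bound the error of the average by $C(A+ct)/n$. We conclude with (16), replacing $t$ by $t+2$ as before. ■

## 4 Concluding remark

Under (2), the barrier that makes the sampled problem tractable also regularizes it. In the cases of Theorem 1, stopping at $\nu=1$ needs no tuning, and stopping at $\nu=\max\{1,t/\vartheta\}$ gives error $\mathcal O((m+\vartheta+t\log2\vartheta)/n)$.

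We have not proved (8) for a single point when the terms are matrices and the barrier is arbitrary. There Theorem 2 gives the bound in expectation. Lemma 3 and Propositions 1, 3 and 4, with $\eta=\nu/(224A)$, give the weaker high-probability bound $CA\log(A/\nu)/n$. Whether averaging can be avoided for $\phi_1$ when both the constraint blocks and the sampled blocks are large remains open.

## 5 Appendix

### 5.1 Proof of Lemma 1

Let $H=\{i:\sigma_{\xi_i}^2>\delta^9\}$. By (11), $H$ has at most $C_0A\delta^{-9}$ elements. We construct one family of sets outside $H$ and one inside $H$, and then take all unions of a member of each.

*Indices outside $H$.* Let $w$ be uniform on $Q$. By (10) and (11), the expected number of $i\notin H$ with $|r_i(w)-1|>\delta^2/8$ is at most

$$C\delta^{-8}\sum_{i\notin H}\sigma_{\xi_i}^4\le C\delta A.$$

Hence there is a set $G\subset Q$ with $|G|\ge|Q|/2$ on which this number is at most $C\delta A$.

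For $x\in\mathcal D$, the set $G_x=\delta x+(1-\delta)G$ lies in $Q$ and has volume at least $e^{-2\delta m}|Q|/2$. Choose a maximal collection of points $x'\in\mathcal D$ for which the sets $G_{x'}$ are disjoint. It has at most $2e^{2\delta m}$ elements.

By maximality, each $x\in\mathcal D$ has a point $x'$ in the collection with $\delta(x-x')=(1-\delta)(w-\tilde w)$ for some $w,\tilde w\in G$. Therefore $|r_i(x)-r_i(x')|\le\delta/4$ for all but $C\delta A$ indices outside $H$. The sets $\{i\notin H:r_i(x')\le\delta/2\}$ form the first family.

*Indices in $H$.* Put $V(y)=\{i\in H:r_i(y)\le\delta^{13}\}$. Choose $y^1,y^2,\ldots\in\mathcal D$ successively, as long as the next set $V(y^l)$ can add more than $C_0\delta A$ indices to the union of the previous ones. The process stops after $k\le\delta^{-10}$ points. The final union $V$ omits at most $C_0\delta A$ elements of $V(x)$ for every $x\in\mathcal D$. If $k=0$, the empty set suffices, so assume $k\ge1$.

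Let $\kappa=\delta^{12}$, and define on the compact set $\operatorname{conv}\mathcal D$ the strictly convex function

$$\Psi(z)=\sum_{l=1}^k\phi\big(y^l+\kappa(z-y^l)\big).$$

The $l$th term is at least $\phi(y^l)-16\kappa A$ by the gradient inequality and the definition of $\mathcal D$. It is at most $\phi(y^l)+16\kappa A$ by convexity and Proposition 4. Thus

$$\max\Psi-\min\Psi\le32\delta^2A.\tag{19}$$

For $i\in V$, choose $l$ with $i\in V(y^l)$. Then

$$r_i\big(y^l+\kappa(z-y^l)\big)=\kappa\,(e_i+r_i(z)),\qquad e_i=\frac{1-\kappa}{\kappa}\,r_i(y^l)\in[0,\delta].$$

Apply (6) to the $l$th term of $\Psi$, and convexity to the others. This gives

$$\Psi(z')-\Psi(z)-\nabla\Psi(z)^T(z'-z)\ge\psi\left(\frac{e_i+r_i(z')}{e_i+r_i(z)}\right)\qquad(i\in V).\tag{20}$$

We now describe each $x\in\mathcal D$ by a short list of constraints, in the manner of mistake-driven sample compression [6]. Start with the empty list. Let $z$ be the minimizer of $\Psi$ over the points of $\operatorname{conv}\mathcal D$ that satisfy the list. Repeat one of the following steps, updating $z$ each time, until neither applies.

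1. If some $i\in V$ has $r_i(x)\le\delta^{13}$ and $r_i(z)>\delta/2$, add the constraint $r_i\le\delta^{13}$.
2. If some $i\in V$ has $r_i(x)>\delta$ and $r_i(z)\le\delta/2$, add the constraint $r_i\ge\delta$.

The point $x$ always satisfies the list. If $z'$ is the new minimizer, then $\nabla\Psi(z)^T(z'-z)\ge0$. The ratio in (20) is at most $5/6$ in the first step and at least $4/3$ in the second. Hence each step increases the minimum by at least $1/100$. By (19), there are at most $s=3200\,\delta^2A$ steps.

At termination, the set $\{i\in V:r_i(z)\le\delta/2\}$ contains $V\cap V(x)$ and contains no index with $r_i(x)>\delta$. This set is determined by the unordered list. There are at most $M=2C_0A\delta^{-9}$ possible constraints. With $\theta=\delta^{10}$, the number of lists of length at most $s$ is at most

$$(1+\theta)^M\theta^{-s}\le\exp\big(2C_0\delta A+32000\,\delta^2A\log(1/\delta)\big)\le e^{C\delta A}.$$

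These sets form the second family. ■

### 5.2 Proof of Lemma 2

For a block diagonal matrix $T$ with blocks of orders $N_j$, put $\langle T\rangle=\sum_jN_j\operatorname{Tr}T_j$. Let $\rho=\delta^{-2}$ and $M=54A$. We first construct a set $\mathcal P$ of at most $e^{C\delta A}$ block diagonal matrices such that every $T\succeq0$ with $\langle T\rangle\le M$ has some $P\in\mathcal P$ with

$$(I+T)/(2\rho)\preceq P\preceq3(I+T).\tag{21}$$

Let $s_j=\lfloor\operatorname{Tr}T_j/\rho\rfloor$ and $r_j=\min\{s_j,N_j\}$. The block $T_j$ has at most $r_j$ eigenvalues that are at least $\rho$. Hence $T_j=G_jG_j^T+E_j$, where $G_j$ is $N_j\times r_j$, $\|G_j\|_F^2\le2\rho s_j$ and $0\preceq E_j\preceq\rho I$. If $s_j=0$, then $G_j$ is empty.

If $G_j'$ is within 1 of $G_j$ in operator norm, then $G_j'G_j'^T\preceq2G_jG_j^T+2I$, and the same holds with the roles exchanged. So $P_j=I+G_j'G_j'^T$ satisfies (21).

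It remains to count the choices. For $1\le r\le k$, a standard Gaussian $k\times r$ matrix has expected operator norm at most $2\sqrt k$, and its density is at most one. Thus the operator norm ball of radius $4\sqrt k$ has volume at least $1/2$. The unit operator norm ball lies in the Frobenius ball of radius $\sqrt r$. Comparing volumes, we find that $G'_j$ can be taken from a net of size at most

$$(C\rho s_j/r_j)^{N_jr_j/2}\le(C\rho)^{N_js_j}.$$

We have $\sum N_js_j\le M/\rho$ and $J\le M$. The number of possible tuples $(s_j)$ is at most $\rho^{M/\rho}(1-1/\rho)^{-J}$. Altogether there are at most $\exp(CM\rho^{-1}\log\rho)\le e^{C\delta A}$ matrices $P$, as required.

Now fix $y\in\mathcal D$. After a congruence in each block, which changes $\phi_2$ by a constant, we may assume $S_j(y)=I$. Let $x\in\mathcal D$ and $S=S(x)=\operatorname{Diag}(S_j(x))$. The definition of $\mathcal D$, applied at $y$ and at $x$, gives $\langle S\rangle\le17A$ and $\langle S^{-1}\rangle\le17A$.

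Choose $P\in\mathcal P$ for the matrix $S^{-1}$, and put $T=P^{1/2}SP^{1/2}$. By (21),

$$T\succeq I/(2\rho),\qquad\langle T\rangle\le3\langle S+I\rangle\le M.$$

Choose $P'\in\mathcal P$ for $T$. Then $T/(2\rho)\preceq P'\preceq7\rho T$, that is,

$$S/(2\rho)\preceq P^{-1/2}P'P^{-1/2}\preceq7\rho S.$$

Keep one point $x'\in\mathcal D$ for each pair $(P,P')$ that occurs. If $x$ and $x'$ have the same pair, then $S(x')\preceq14\rho^2S(x)\preceq\Gamma S(x)$, where $\Gamma=\delta^{-6}$. Hence $(\Gamma x-x')/(\Gamma-1)\in K$. By (2), this gives $F_\xi(x')\preceq\Gamma F_\xi(x)$ for every $\xi$. Exchanging $x$ and $x'$ completes the proof. ■
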